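\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{geometry,booktabs,algorithm,algorithmic,tcolorbox}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\ESP}{\textsc{ExistsSWM-Prob}$(p)$\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hf}{\frac12}
\newcommand{\alt}[1]{\langle #1\rangle}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}

\begin{document}
\title{Most Probable Welfare-Maximizing Committees\\ under Independent Approvals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Most Probable Welfare-Maximizing Committees}
\institute{}
\maketitle

\begin{abstract}
When approval ballots are uncertain, it is natural to look for the committee that is most likely to maximize social welfare. Aziz, Guo, Kagita, Rastegari and Suzuki proved this problem NP-hard when a voter's approvals may be correlated. They left it open for independent approvals (the Candidate Probability model), even when all probabilities lie in $\{0,\hf,1\}$ (the 3VA model). We prove that under the Candidate Probability model, with probabilities written in binary, the decision problem is NP-complete for every fixed number $n\ge3$ of voters and is in P for $n\le2$. Under the 3VA model, we solve it exactly in quasi-polynomial time for any number of voters and any committee size. Hence this case is not NP-hard unless all of NP has quasi-polynomial-time algorithms. We also give a polynomial-time approximation scheme for the Candidate Probability model, which is fully polynomial for fixed $n$.
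\keywords{Committee Voting \and Uncertain Preferences \and Social Welfare \and Computational Complexity}
\end{abstract}

\section{Introduction}

Approval Voting elects the $k$ candidates with the most approvals, and so maximizes utilitarian social welfare. A planner often has to choose before the ballots are known, using only a forecast of who approves whom. Several committees may then turn out to be best, and the planner may want the one for which this is most likely.

Aziz et al.~\cite{AGK} introduced this problem under the name \ESP. They proved it NP-hard under the \emph{Lottery model}, where each voter draws a whole ballot from a given distribution. Their reduction depends on correlations between candidates. Under the \emph{Candidate Probability model}, all approvals are independent. For this model they showed how to evaluate a given committee in polynomial time, but left open the complexity of finding the best one. They also left open the special case of \emph{Three Valued Approval} (3VA), where each approval is either known or decided by a fair coin, and they asked for approximation algorithms. We therefore study the following questions.
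\begin{quote}
\textit{Does the problem remain hard without correlations? Does it help if all unknown approvals are fair coins? How closely can the optimal probability be approached in polynomial time?}
\end{quote}

\subsection{Our Results}

We first settle the complexity under the Candidate Probability model. The problem is NP-complete already for three voters (Theorem~\ref{thm:hard}). This number cannot be lowered unless $\mathrm P=\mathrm{NP}$, because two voters can be handled in polynomial time (Theorem~\ref{thm:two}).

Our second main result is an exact algorithm for the 3VA model. With $n$ voters and $m$ candidates it runs in time $N^{O(\log^3N)}$, where $N=n+m$ (Theorem~\ref{thm:3va}). The idea is that a coarse description of the lowest score inside an optimal committee and the highest score outside it suffices to reconstruct that committee exactly. We do not determine whether the 3VA case is in P.

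Finally, under the Candidate Probability model we compute, for every fixed $\varepsilon>0$ and in polynomial time, a committee whose probability is at least $1-\varepsilon$ times the optimum (Theorem~\ref{thm:ptas}). This holds even when the optimum is exponentially small. For fixed $n$ the scheme is fully polynomial, which complements the hardness result. Table~\ref{tab} compares our results with the earlier ones. Two lemmas on binomial distributions are proved in the appendix.

\begin{table}[ht]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
\textbf{Setting} & \textbf{Aziz et al.~\cite{AGK}} & \textbf{This paper}\\
\midrule
Candidate Probability & open & NP-complete, even for $n=3$ (Thm.~\ref{thm:hard})\\
\quad few voters & in P for $n=1$ & in P for $n\le2$ (Thm.~\ref{thm:two})\\
\quad approximation & open & PTAS; FPTAS for fixed $n$ (Thm.~\ref{thm:ptas})\\
\midrule
3VA & open & exact in time $N^{O(\log^3N)}$ (Thm.~\ref{thm:3va})\\
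\bottomrule
\end{tabular}
\caption{Maximizing the probability of being welfare maximizing, with $k$ part of the input.}
\label{tab}
\end{table}

\subsection{Related Work}

Hazon et al.~\cite{HAKW} study winning probabilities under uncertain preferences, and Barrot et al.~\cite{Barrot} study possible winners of approval elections. Imber et al.~\cite{Imber} consider possible and necessary committees for incomplete ballots, including three-valued ones. Aziz, Kagita, Rastegari and Suzuki~\cite{AKRS} introduce the Candidate Probability model and study justified representation in it. The closest work is~\cite{AGK}, whose algorithms for \ESP in this model cover the cases $n=1$, constant $k$, and $p=1$.

Related problems arise outside voting. Soliman and Ilyas~\cite{SI} formulate ranking queries over uncertain scores and develop sampling methods for them. Eppstein and Lueker~\cite{EL} and Mehta et al.~\cite{MNPR} select $k$ independent variables to optimize an expected order statistic of the selected ones. Our objective also depends on the rejected variables, and our distributions must be sums of Bernoulli variables. Three devices that we use appear in~\cite{EL}: encoding a subset sum in logarithms of tail probabilities, dynamic programming over rounded logarithms, and geometric enumeration in fixed dimension. The quantity $T$ of Section~\ref{sec:decode} is inspired by Lehmann's two-sample test~\cite{Lehmann}, which relates the probability that two pairs of observations are separated to a squared distance between their distributions.

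\section{Preliminaries}

Let $V=[n]$ be the voters and $C=[m]$ the candidates. A \emph{committee} is a set $W\subseteq C$ of size $k$, where $1\le k<m$. The \emph{score} $X_c$ is the number of voters who approve $c$. A committee is \emph{social welfare maximizing} (SWM) if it maximizes $\sum_{c\in W}X_c$, that is, if $\min_{c\in W}X_c\ge\max_{d\notin W}X_d$.

\subsection{Uncertain Preference Models}

We use two models from~\cite{AGK,AKRS}.
\begin{enumerate}
\item \textbf{Candidate Probability model:} The events ``$i$ approves $c$'' are mutually independent. Their probabilities $p_{i,c}$ are rationals written in binary.
\item \textbf{3VA model:} In addition, every $p_{i,c}$ belongs to $\{0,\hf,1\}$.
\end{enumerate}
In both models the scores are independent. Write
\[
\pi_c(t)=\Pr[X_c=t],\qquad S_c(x)=\Pr[X_c\ge x],\qquad F_c(x)=\Pr[X_c\le x].
\]
A nonnegative sequence is \emph{log-concave} if its support is an interval on which its logarithm is concave. Convolution preserves log-concavity~\cite{KG}, so $\pi_c$, $S_c$ and $F_c$ are log-concave on the integers.

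\subsection{Computational Problems}

Let $f(W)=\Pr[W\text{ is SWM}]$, and call a committee \emph{optimal} if it maximizes $f$.
\begin{tcolorbox}[title=\ESP,colbacktitle=gray!20!white,coltitle=black]
\textbf{Input}: Probabilities $(p_{i,c})$, committee size $k$, rational threshold $p$.\\
\textbf{Question}: Does some committee $W$ satisfy $f(W)\ge p$?
\end{tcolorbox}

\subsection{Separating Points}

A number $x$ \emph{separates} $W$ if all members score at least $x$ and all non-members score at most $x$. This has probability
\[
G_x(W)=a_W(x)\,b_W(x),\qquad\text{where}\quad a_W(x)=\prod_{c\in W}S_c(x),\quad b_W(x)=\prod_{d\notin W}F_d(x).
\]
We omit $W$ when it is clear. The functions $a$, $b$ and $G$ are log-concave on the integers. The \emph{gaps} of an integer interval $J=[l,r]$ are the numbers $l+\hf,\dots,r-\hf$. For a function $g$ on the points and gaps of $J$, put
\[
\alt{g}_J=\sum_{t=l}^{r}g_t-\sum_{t=l}^{r-1}g_{t+\hf}.
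\]
Let $f_J(W)\le f(W)$ be the probability that some $t\in J$ separates $W$.

\begin{lemma}\label{lem:alt}
We have $f_J(W)=\alt{G(W)}_J$ and $f(W)=\alt{G(W)}_{[0,n]}$.
\end{lemma}
\begin{proof}
If $W$ is SWM, the separating numbers form a closed interval with integer endpoints in $[0,n]$. Otherwise there are none. If this interval meets $J$, it contains one more point than gap of $J$, and otherwise it contains neither. Take expectations.\qed
\end{proof}

In particular, $f(W)$ is computable in polynomial time, as shown in~\cite[Theorem~5]{AGK}.

We will regroup these sums around a \emph{pivot} $t_0\in J$. For $t\ne t_0$, let $t'$ be the gap next to $t$ on the side of $t_0$, and put $\partial g_t=g_t-g_{t'}$. Put $\partial g_{t_0}=g_{t_0}$. Then $\alt g_J=\sum_{t\in J}\partial g_t$, and $0\le\partial G_t\le G_t$.

Replacing each $X_c$ by $n-X_c$ and $W$ by its complement preserves $f$ and exchanges the roles of $S$ and $F$. We call this symmetry \emph{reflection}.

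Section~\ref{sec:hard} proves hardness. Section~\ref{sec:decode} presents the reconstruction procedure and applies it to two voters, and Section~\ref{sec:3va} applies it to the 3VA model. Section~\ref{sec:ptas} gives the approximation scheme.

\section{Hardness under the Candidate Probability Model}\label{sec:hard}

The reduction makes $G_2$ constant, $G_1$ almost linear in a subset sum $z$, and $G_{3/2}$ exponential in $z$. Up to an additive constant and a small error, $f$ is then proportional to $z-e^z$, which is maximized exactly at $z=0$.

\begin{theorem}\label{thm:hard}
Under the Candidate Probability model, \ESP is NP-complete for every fixed $n\ge3$.
\end{theorem}

\begin{proof}
Membership in NP follows from Lemma~\ref{lem:alt}. Voters who approve nobody can be added freely, so let $n=3$. We reduce from the NP-complete problem \textsc{Partition}~\cite{GJ}: given positive integers $s_1,\dots,s_q$ with sum $2B$, does some subset have sum $B$?

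\smallskip\noindent\textbf{Construction.}
Let $\beta=29/16$ and $Z=4\cdot10^4B$. Let $k$ be the least integer with $k\ge q$ and $\beta^k\ge30Z^2$, and put $\theta=\beta^{-k}$. Create $m=2k$ candidates, set $s_c=0$ for $c>q$, and define
\[
z_c=\frac{s_c-B/k}{Z},\qquad z(W)=\sum_{c\in W}z_c=\frac1Z\Big(\sum_{c\in W}s_c-B\Big).
\]
Then $\sum_cz_c=0$ and $\sum_c|z_c|\le10^{-4}$. Every subset of $[q]$ can be padded with zeros to size $k$. So a YES instance has a committee with $z(W)=0$, while in a NO instance all committees have $|z(W)|\ge1/Z$.

For now we allow real probabilities. With $\varphi_c=1/(1+e^{z_c})$, we prescribe
\begin{equation}\label{eq:tails}
S_c(1)=\beta\varphi_ce^{\theta z_c},\qquad S_c(2)=1-\varphi_c,\qquad S_c(3)=1-\beta(1-\varphi_c).
\end{equation}
These values are within $2|z_c|\le2\cdot10^{-4}$ of $\frac{29}{32}$, $\hf$ and $\frac3{32}$, respectively.

\smallskip\noindent\textbf{Realization by three voters.}
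The $j$-th elementary symmetric polynomial of $p_{1,c},p_{2,c},p_{3,c}$ equals $\E\binom{X_c}{j}$. Hence these probabilities produce~\eqref{eq:tails} exactly when they are the roots of
\[
y^3-\big(S_c(1)+S_c(2)+S_c(3)\big)y^2+\big(S_c(2)+2S_c(3)\big)y-S_c(3).
\]
For $0\le y\le1$, this cubic is within $14\cdot10^{-4}$ of $(y-\frac14)(y-\hf)(y-\frac34)$. At $y=\frac18,\frac38,\frac58,\frac78$, the latter alternates in sign and has absolute value at least $\frac3{512}>58\cdot10^{-4}$. So our cubic has three roots in $(\frac18,\frac78)$, and their mutual distances are bounded below by an absolute constant.

\smallskip\noindent\textbf{The objective.}
Let $K=\prod_c\varphi_c$. Since $\varphi_c\ge e^{-|z_c|}/2$, we have $K\ge4^{-k}/2$. Fix a committee $W$ and write $z=z(W)$. From $F_c(1)=\varphi_c$, $F_c(2)=\beta(1-\varphi_c)$ and $1-\varphi_c=e^{z_c}\varphi_c$, we get
\[
G_1=K\beta^ke^{\theta z},\qquad G_{3/2}=Ke^z,\qquad G_2=\beta^k\prod_c(1-\varphi_c)=K\beta^k.
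\]
Both $G_0-G_{1/2}$ and $G_3-G_{5/2}$ lie between $0$ and $10^{-k}$, because $F_c(0),S_c(3)\le\frac1{10}$. Also $0\le\beta^ke^{\theta z}-\beta^k-z\le\theta$. Lemma~\ref{lem:alt} therefore gives
\[
\frac{f(W)}K=2\beta^k-1-(e^z-1-z)+\xi,\qquad 0\le\xi\le\theta+4\Big(\frac25\Big)^k\le5\theta\le\frac1{6Z^2}.
\]
Let $p_0=K(2\beta^k-1)$ and $\Gamma=K/(6Z^2)$. In a YES instance, some committee has $f(W)\ge p_0$. In a NO instance, $e^z-1-z\ge z^2/3\ge1/(3Z^2)$, so all committees have $f(W)\le p_0-\Gamma$.

\smallskip\noindent\textbf{Rounding.}
Replace each of the $6k$ probabilities by a rational within $\Gamma/(24k)$ of it. By coupling the approvals, every $f(W)$ changes by at most $\Gamma/4$. A rational threshold $p$ within $\Gamma/8$ of $p_0-\Gamma/2$ then distinguishes YES from NO instances. Both $k$ and $\log(1/\Gamma)$ are $O(q+\log B)$, and the roots are well separated, so all these numbers can be computed in polynomial time.\qed
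\end{proof}

\section{Reconstructing an Optimal Committee}\label{sec:decode}

Label the candidates so that $\E X_1\ge\dots\ge\E X_m$. In this section and the next, $W$ is a fixed optimal committee with the smallest sum of labels.

Our exact algorithms list committees, evaluate each by Lemma~\ref{lem:alt}, and return the best. The list always contains the \emph{basic committees}: the set $[k]$ and one maximizer of $G_t$ for each $t\in[0,n]$. Such a maximizer consists of $k$ candidates with the largest ratios $S_c(t)/F_c(t)\in[0,\infty]$. If $f(W)=G_t(W)$ for some $t$, then a basic committee is optimal, because $f\ge G_t$ for all committees.

A \emph{window} is an integer interval $J=[l,r]$ with $l<r$ on which $G_t(W)>0$. For its gaps $x$, define the \emph{hazards}
\[
\lambda_c(x)=\ln\frac{S_c(x-\hf)}{S_c(x+\hf)},\quad \mu_c(x)=\ln\frac{F_c(x+\hf)}{F_c(x-\hf)},\quad H_x=\sum_{c\in W}\lambda_c(x),\quad R_x=\sum_{d\notin W}\mu_d(x).
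\]
Here $\lambda_c$ is defined when $S_c(r)>0$, and $\mu_c$ when $F_c(l)>0$. Hazards are nonnegative. By log-concavity, $\lambda_c$ is nondecreasing and $\mu_c$ is nonincreasing. We have
\begin{equation}\label{eq:rec}
G_x=G_{x-\hf}\,e^{-H_x}=G_{x+\hf}\,e^{-R_x}.
\end{equation}
A member $c$ is \emph{heavy} if $\lambda_c(x)>H_x/5$ at some gap of $J$. A non-member $d$ is heavy if $\mu_d(x)>R_x/5$ at some gap of $J$.

The reconstruction receives $J$, the heavy members and non-members, and estimates
\begin{equation}\label{eq:est}
H_x\le\tilde H_x\le(1+\eta)H_x,\qquad R_x\le\tilde R_x\le(1+\eta)R_x,\qquad\text{where }0\le\eta\le\tfrac14.
\end{equation}
Define $\tilde G$ from the estimates by~\eqref{eq:rec} and $\tilde G_l=1$. For candidates $c,d$ whose scores have supports containing $J$, put
\[
P_x=S_c(x)F_d(x),\qquad Q_x=S_d(x)F_c(x),\qquad \Psi(c,d)=\Big\langle G\Big(\frac PQ-\frac QP\Big)\Big\rangle_J .
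\]
Define $\tilde\Psi$ in the same way from $\tilde G$. Note that $\tilde\Psi(d,c)=-\tilde\Psi(c,d)$. Two candidates are \emph{comparable} if the score of one weakly stochastically dominates that of the other.

\begin{algorithm}[ht]
\caption{Reconstruction from hazard estimates}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $J=[l,r]$, $\tilde H$, $\tilde R$, the heavy members, the heavy non-members.
\STATE Select the heavy members and reject the heavy non-members.
\STATE Reject each remaining $c$, unless $S_c(r)>0$ and $\lambda_c(x)\le\tilde H_x/4$ at all gaps.
\STATE Select each remaining $c$, unless $F_c(l)>0$ and $\mu_c(x)\le\tilde R_x/4$ at all gaps.
\STATE Call the remaining candidates \emph{free}. For free $c<d$, draw the arc $c\to d$ if they are comparable or $\tilde\Psi(c,d)>0$. Otherwise draw $d\to c$.
\STATE Fill the remaining seats with the free candidates of largest outdegree. Fail if this does not give exactly $k$ candidates.
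\end{algorithmic}
\end{algorithm}

The support of a free candidate's score contains $J$, so line~4 of Algorithm~\ref{alg} is well defined.

\begin{lemma}\label{lem:decode}
Suppose that~\eqref{eq:est} holds and that $\tilde\Psi(c,d)>0$ for all incomparable free $c\in W$ and $d\notin W$. Then Algorithm~\ref{alg} returns $W$.
\end{lemma}
\begin{proof}
By the definition of heavy candidates, lines 1--3 reject no member and select no non-member.

If $c<d$ are comparable, then $X_c$ dominates $X_d$ by the choice of labels. Being SWM is increasing in the scores of members and decreasing in those of non-members. So if $d\in W$ and $c\notin W$, exchanging them would not decrease $f$ and would decrease the sum of labels. This is impossible.

Thus every arc between a free member and a free non-member leaves the member. If there are $s$ free non-members, each has outdegree less than $s$, while each free member has outdegree at least $s$.\qed
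\end{proof}

To verify the hypothesis, fix free $c\in W$ and $d\notin W$, and define
\[
\alpha_x=P_x-Q_x,\qquad \hat G_x=\frac{G_x}{P_xQ_x},\qquad T=\alt{\hat G\alpha^2}_J .
\]
Substituting $S(t+1)=1-F(t)$ gives, for every integer $t$,
\begin{equation}\label{eq:alpha}
\alpha_{t+\hf}=F_d(t)-F_c(t),\qquad \alpha_t=S_d(t)\,\alpha_{t+\hf}+F_d(t)\,\alpha_{t-\hf}.
\end{equation}
The function $\hat G$ satisfies~\eqref{eq:rec} with $H$ and $R$ replaced by
\begin{equation}\label{eq:hat}
\hat H_x=H_x-\lambda_c(x)-\lambda_d(x)\ge H_x/3,\qquad \hat R_x=R_x-\mu_c(x)-\mu_d(x)\ge R_x/3 .
\end{equation}
The inequalities follow from~\eqref{eq:est} and lines 2--3. Free candidates have positive hazards at all gaps, so $H,R,\hat H,\hat R$ are positive.

\begin{lemma}\label{lem:swap}
For free $c\in W$ and $d\notin W$, we have $\Psi(c,d)\ge T-2\big(f(W)-f_J(W)\big)$.
\end{lemma}
\begin{proof}
Let $W'=(W\setminus\{c\})\cup\{d\}$, so that $G_x(W')=G_x(W)Q_x/P_x$. The identity
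\[
\frac PQ-\frac QP=\frac{(P-Q)^2}{PQ}+2\Big(1-\frac QP\Big)
\]
gives $\Psi(c,d)=T+2(f_J(W)-f_J(W'))$. By optimality, $f_J(W')\le f(W')\le f(W)$.\qed
\end{proof}

These lemmas already suffice for two voters.

\begin{theorem}\label{thm:two}
Under the Candidate Probability model with $n\le2$, an optimal committee can be computed in polynomial time.
\end{theorem}
\begin{proof}
We may assume $n=2$. Let $J=\{t\in[0,2]:G_t(W)>0\}$. This is a nonempty interval, and $f_J(W)=f(W)$. If $|J|=1$, a basic committee is optimal. Otherwise $J$ is a window containing $1$. Consider Algorithm~\ref{alg} with the exact hazards, so that $\tilde\Psi$ is a positive multiple of $\Psi$.

Let $c\in W$ and $d\notin W$ be free and incomparable. By~\eqref{eq:alpha}, $\alpha_0=\alpha_{1/2}$ and $\alpha_2=\alpha_{3/2}$. Taking the pivot $1$, we obtain
\[
T=\hat G_1\alpha_1^2+\sum_{t\in J\setminus\{1\}}(\hat G_t-\hat G_{t'})\,\alpha_{t'}^2 .
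\]
All coefficients are positive, since $\hat H,\hat R>0$. If $T=0$, then $\alpha_1$ and at least one of $\alpha_{1/2},\alpha_{3/2}$ vanish. As $S_d(1),F_d(1)>0$, equation~\eqref{eq:alpha} makes the other vanish too. Then $F_c=F_d$, contradicting incomparability. So $T>0$, and by Lemmas~\ref{lem:decode} and~\ref{lem:swap} the algorithm returns $W$.

It remains to simulate this run without knowing $W$. There are three choices for $J$, and at most $16$ heavy candidates, so we try all possibilities for these. The test $\lambda_c(x)\le H_x/4$ is equivalent to
\[
G_x\,S_c(x-\tfrac12)^4\le G_{x-\hf}\,S_c(x+\tfrac12)^4 ,
\]
which is linear in $G$. The test for $\mu_c$ and the test $\Psi(c,d)>0$ are linear as well. The run is therefore determined by the signs of $O(m^2)$ known rational linear forms in at most five unknowns. Such forms have $O(m^{10})$ sign patterns~\cite{Edel}. We list them by adding one form at a time and checking feasibility by linear programming, and we run the algorithm for each pattern.\qed
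\end{proof}

\section{Optimal Committees under the 3VA Model}\label{sec:3va}

\begin{theorem}\label{thm:3va}
Under the 3VA model, an optimal committee can be computed deterministically in time $N^{O(\log^3N)}$, where $N=n+m$. Consequently, \ESP is not NP-hard under this model unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$.
\end{theorem}

We show that on a suitable window, estimates of inverse-polynomial relative accuracy suffice for Algorithm~\ref{alg}. We then show that such estimates can be found in a short list.

Under the 3VA model, $X_c$ is distributed as $\lo c+\mathrm{Bin}(\hi c-\lo c,\hf)$, where $\lo c$ and $\hi c$ count the certain and the possible approvals of $c$. Every positive probability concerning one score is at least $2^{-n}$. Hence positive hazards are at least $2^{-n}$, and by telescoping, on any window,
\begin{equation}\label{eq:total}
\sum_x(H_x+R_x)\le mn .
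\end{equation}
We use the parameters
\[
\delta=\frac1{300n^3},\qquad \zeta=\frac{\delta^2}{12n},\qquad \eta=\frac{\delta^2}{400mn},\qquad M=\frac{2mn^2}{\zeta}.
\]

Let the integer $t^*$ maximize $G_t(W)$. Let $w_t=\partial G_t$ for the interval $[0,n]$ and the pivot $t^*$, and put $w^*=\max_{t\ne t^*}w_t$. If $w^*=0$ or $W=[k]$, a basic committee is optimal. We assume from now on that neither holds. In particular, $w^*\ge2^{-mn}$.

Let $J=[l,r]$ be the smallest interval containing $t^*$ and all $t$ with $w_t\ge\zeta w^*$. By log-concavity of $G$, it is a window. By Lemma~\ref{lem:alt},
\begin{equation}\label{eq:window}
f(W)-f_J(W)\le n\zeta w^*,\qquad f_J(W)-G_{t^*}\ge w^* .
\end{equation}
The cutoff is relative to $w^*$ because this much smaller term may decide between committees that are nearly tied in $G_{t^*}$.

\subsection{Approximate Hazards Suffice}

The next lemma describes how two binomial scores cross. It is proved in Appendix~\ref{app:cross}.

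\begin{lemma}\label{lem:cross}
Under the 3VA model, let $c,d$ be incomparable candidates whose supports contain $J$. There are a pivot $t_0\in J$ and a point $t_1\in J$ such that
\begin{enumerate}
\item[(i)] $\alpha_{t'}$ lies weakly between $0$ and $\alpha_t$ for every $t\in J\setminus\{t_0\}$;
\item[(ii)] $|\alpha_t|\ge\delta\max\{P_t,Q_t\}$ for every $t\in J\setminus\{t_1\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:robust}
For the above $J$ and $\eta$, suppose that~\eqref{eq:est} holds. Then $\tilde\Psi(c,d)\ge\delta^22^{-mn}/12$ for all incomparable free $c\in W$ and $d\notin W$.
\end{lemma}
\begin{proof}
Take $t_0,t_1$ from Lemma~\ref{lem:cross} and use the pivot $t_0$ throughout. Write $\Psi=\Psi(c,d)$ and
\[
v_t=\partial G_t,\qquad \rho_t=\max\Big\{\frac{P_t}{Q_t},\frac{Q_t}{P_t}\Big\},\qquad \sigma=\sum_{t\in J\setminus\{t_1\}}v_t\rho_t .
\]
Since $v_{t_1}\le G_{t^*}$, equation~\eqref{eq:window} gives $\sigma\ge f_J(W)-G_{t^*}\ge w^*$.

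For $t>t_0$ let $(\Lambda_t,\hat\Lambda_t)=(R_{t'},\hat R_{t'})$, and for $t<t_0$ let $(\Lambda_t,\hat\Lambda_t)=(H_{t'},\hat H_{t'})$. Then $v_t=G_t(1-e^{-\Lambda_t})$ and $\hat G_{t'}=\hat G_te^{-\hat\Lambda_t}$.

\smallskip\noindent\textbf{A lower bound on $\Psi$.}
For $t\ne t_0$, Lemma~\ref{lem:cross}(i), equation~\eqref{eq:hat} and concavity of $1-e^{-y}$ give
\[
\partial(\hat G\alpha^2)_t\ge\hat G_t\alpha_t^2\big(1-e^{-\hat\Lambda_t}\big)\ge\frac{v_t}3\cdot\frac{\alpha_t^2}{P_tQ_t}.
\]
The final bound also holds at $t_0$. By Lemma~\ref{lem:cross}(ii), $T\ge\delta^2\sigma/3$. Lemma~\ref{lem:swap} and~\eqref{eq:window} now yield
\begin{equation}\label{eq:margin}
\Psi\ge\delta^2\sigma/3-2n\zeta w^*\ge\delta^2\sigma/6 .
\end{equation}

\smallskip\noindent\textbf{Cancellation in $\Psi$ is limited.}
Let $\gamma=P^2-Q^2$ and $\Psi_t=\partial(\hat G\gamma)_t$, so that $\Psi=\sum_{t\in J}\Psi_t$. For $t\ne t_0$ we have $P_{t'}\le P_t$ and $Q_{t'}\le Q_t$, and hence
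\[
1\ge e^{-\hat\Lambda_t}\Big(\frac{P_{t'}}{P_t}\Big)^2\ge\Big(e^{-\hat\Lambda_t}\frac{P_{t'}Q_{t'}}{P_tQ_t}\Big)^2=e^{-2\Lambda_t}.
\]
It follows that $0\le\partial(\hat GP^2)_t\le G_t\rho_t(1-e^{-2\Lambda_t})\le2v_t\rho_t$. The same holds for $Q$, so $|\Psi_t|\le2v_t\rho_t$. This bound is immediate at $t_0$. Since $|\Psi_{t_1}|\le\Psi+\sum_{t\ne t_1}|\Psi_t|$, equation~\eqref{eq:margin} gives
\begin{equation}\label{eq:cond}
\sum_{t\in J}|\Psi_t|\le\Psi+4\sigma\le25\Psi/\delta^2 .
\end{equation}

\smallskip\noindent\textbf{Passing to the estimates.}
For $t\ne t_0$,
\[
\Psi_t=\hat G_t\Big[(\gamma_t-\gamma_{t'})+\big(1-e^{-\hat\Lambda_t}\big)\gamma_{t'}\Big].
\]
As $\gamma=\alpha(P+Q)$, Lemma~\ref{lem:cross}(i) shows that $\gamma_{t'}$ lies between $0$ and $\gamma_t$. So the two summands in brackets do not have opposite signs.

Now replace the hazards by their estimates, keeping $G_l$ fixed. This turns $\Psi$ into $G_l\tilde\Psi$. By~\eqref{eq:total}, each $\hat G_t$ changes by a factor between $e^{-\eta mn}$ and $e^{\eta mn}$. By~\eqref{eq:hat}, each $\hat\Lambda_t$ changes by a factor between $1$ and $1+3\eta$, and so does $1-e^{-\hat\Lambda_t}$. Therefore each $\Psi_t$, including $\Psi_{t_0}=\hat G_{t_0}\gamma_{t_0}$, changes by at most $8\eta mn|\Psi_t|$. By~\eqref{eq:cond}, the total change is at most $\Psi/2$. Thus $G_l\tilde\Psi\ge\Psi/2\ge\delta^2w^*/12$, and the lemma follows from $G_l\le1$.\qed
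\end{proof}

\subsection{Enumerating the Estimates}

Call an interval $K\subseteq J$ with at least two points \emph{tame} if each of the sequences $(G_t)$, $(H_x)$ and $(R_x)$ is positive and varies by a factor of at most $M$. Here $t$ ranges over the points of $K$ and $x$ over its gaps.

\begin{lemma}\label{lem:tame}
Each of $[l,t^*-1]$ and $[t^*+1,r]$ is tame if it has at least two points. There are $O(\log N)$ heavy candidates.
\end{lemma}
\begin{proof}
Since $W\ne[k]$, there are $c\in W$ and $d\notin W$ with $\E X_c\le\E X_d$. So every gap $x=t+\hf$ satisfies $x\ge\E X_c$ or $x\le\E X_d$. In the first case, symmetry and unimodality of $\pi_c$ give $S_c(t)\le(n+1)\pi_c(t)$, whence $\lambda_c(x)\ge\pi_c(t)/S_c(t)\ge1/(n+1)$. In the second case $\mu_d(x)\ge1/(n+1)$ likewise. Thus $\max\{H_x,R_x\}\ge1/(n+1)$ at every gap of $J$.

Suppose $r\ge t^*+2$; the other side follows by reflection. On $[t^*,r]$ the sequence $G_t$ is nonincreasing, so $H_x\ge R_x$ by~\eqref{eq:rec}. Hence $1/(n+1)\le H_x\le mn$ there. For $t>t^*$, both factors of $w_t=G_t(1-e^{-R_{t-1/2}})$ are nonincreasing. Moreover $w_r>0$ and $w_r\ge\zeta w_{t^*+1}$. Therefore $G_r\ge\zeta G_{t^*+1}$, and
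\[
R_{r-\hf}\ge1-e^{-R_{r-1/2}}\ge\zeta\big(1-e^{-R_{t^*+1/2}}\big)\ge\frac{\zeta R_{t^*+\hf}}{1+mn}>0 .
\]
This proves tameness.

As $H$ is monotone, the gaps of $J$ split into $O(\log M)=O(\log N)$ blocks on each of which $H$ at most doubles. The gaps next to $t^*$ form blocks of their own. If $\lambda_c(x)>H_x/5$ at some gap of a block, then $\lambda_c(y)>H_y/10$ at its last gap $y$. Fewer than ten members can satisfy this. Non-members are counted by reflection.\qed
\end{proof}

On a tame interval, $H$ and $R$ are close to piecewise polynomials with $O(\log^2N)$ pieces of degree $O(\log N)$. This gives the following lemma, proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
Given $n$, $m$ and an interval $K\subseteq[0,n]$, one can compute in time $N^{O(\log^3N)}$ a list of rational vectors with the following property. If $K$ is tame, the list contains vectors $\tilde H$ and $\tilde R$ that satisfy~\eqref{eq:est} at all gaps of $K$.
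\end{lemma}

\begin{proof}[of Theorem~\ref{thm:3va}]
Try all triples $l\le t^*\le r$ in $[0,n]$ with $l<r$. For the intervals $[l,t^*-1]$ and $[t^*+1,r]$, try all estimates from Lemma~\ref{lem:net}. At the at most two remaining gaps, try $0$ and the polynomially many values $2^{-n}(1+\eta)^s\le2mn$ with integer $s\ge0$. Discard estimates that are negative or exceed $2mn$. Finally, try all sets of $O(\log N)$ heavy members and non-members. This gives $N^{O(\log^3N)}$ inputs for Algorithm~\ref{alg}.

Unless a basic committee is optimal, one of these inputs is correct by Lemmas~\ref{lem:tame} and~\ref{lem:net}. On that input the algorithm returns $W$ by Lemmas~\ref{lem:decode} and~\ref{lem:robust}. We evaluate all outputs and all basic committees exactly and return the best.

Each run needs only polynomially many bits of precision. In lines 2--3, a relative error of $1\%$ is harmless: it preserves~\eqref{eq:hat}, and non-heavy members and non-members still pass their respective tests. In line~4, on the correct input, the signs that matter are determined by Lemma~\ref{lem:robust} once the absolute error is below $\delta^22^{-mn}/12$.

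For the last claim, compose the algorithm with a polynomial-time reduction.\qed
\end{proof}

\section{Approximately Optimal Committees}\label{sec:ptas}

We return to the Candidate Probability model. Let $I$ be the length of the input.

\begin{theorem}\label{thm:ptas}
Under the Candidate Probability model, for $0<\varepsilon<\hf$, a committee $W$ with $f(W)\ge(1-\varepsilon)\max f$ can be computed in time $(I/\varepsilon)^{O(D)}$, where $D=\min\{n,\varepsilon^{-1}\log(1/\varepsilon)\}$.
\end{theorem}
\begin{proof}
We obtain the factor $1-6\varepsilon$, which suffices after rescaling $\varepsilon$. Let $W^*$ be optimal, and write $a,b,G$ for its functions. Let the integer $t^*$ maximize $G_t$, and let $J=[l,r]=\{t:G_t\ge\varepsilon G_{t^*}\}$.

\smallskip\noindent\textbf{Truncation.}
Let $\omega_t$ be the probability that $t$ is the least number separating $W^*$, so that $\sum_t\omega_t=f(W^*)$. For $t\ge t^*$ we have $\omega_t=G_t\,(1-b(t-1)/b(t))$, and the second factor is nonincreasing. Log-concavity also gives $G_{r+1+s}\le\varepsilon G_{t^*+s}$ for all $s\ge0$. Hence $\omega_{r+1+s}\le\varepsilon\omega_{t^*+s}$, and $\sum_{t>r}\omega_t\le\varepsilon f(W^*)$. Together with the reflected bound, this yields $f_J(W^*)\ge(1-2\varepsilon)f(W^*)$.

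\smallskip\noindent\textbf{Interpolation.}
Split $J$ into maximal runs on which $\lfloor\varepsilon^{-1}\ln(G_{t^*}/G_t)\rfloor$ is constant. Let $B$ be the set of their endpoints. Since $G$ is unimodal, $|B|=O(D)$. On each run, $\ln G$ exceeds its chord by at most $\varepsilon$. The same holds for $\ln a$ and $\ln b$, since both are concave and their sum is $\ln G$.

Suppose that a committee $W$ has $a_W\ge e^{-\varepsilon}a$ and $b_W\ge e^{-\varepsilon}b$ on $B$. Since $\ln a_W$ and $\ln b_W$ lie above their own chords, $a_W\ge e^{-2\varepsilon}a$ and $b_W\ge e^{-2\varepsilon}b$ on all of $J$. By Lemma~\ref{lem:alt},
\begin{align*}
f_J(W^*)&=a(l)b(l)+\sum_{t=l+1}^{r}a(t)\big(b(t)-b(t-1)\big)\\
&=a(r)b(r)+\sum_{t=l}^{r-1}b(t)\big(a(t)-a(t+1)\big).
\end{align*}
This bilinear expression has nonnegative coefficients in $a$ when $b$ is nondecreasing, and in $b$ when $a$ is nonincreasing. Replacing first $a$ by $a_W$ and then $b$ by $b_W$, we obtain
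\[
f(W)\ge f_J(W)\ge e^{-4\varepsilon}f_J(W^*)\ge(1-6\varepsilon)f(W^*).
\]

\smallskip\noindent\textbf{Dynamic programming.}
Try all $(n+1)^{O(D)}$ choices of $B$. Give each candidate $c$ the costs $-(2m/\varepsilon)\ln S_c(t)$ for $t\in B$ if it is selected. If it is rejected, give it the costs $-(2m/\varepsilon)\ln F_c(t)$ in $|B|$ further coordinates. Forbid choices of infinite cost, and round each finite cost up to an integer with error at most $2$. The finite costs are polynomial in $I/\varepsilon$.

Process the candidates in order. A state consists of the number selected so far and the vector of total costs, and we keep one selection for each reachable state. There are $(I/\varepsilon)^{O(D)}$ states. For the correct $B$, let $W$ be the committee kept for the final state of $W^*$. The unrounded totals of $W$ and $W^*$ differ by at most $2m$ in each coordinate, so $a_W\ge e^{-\varepsilon}a$ and $b_W\ge e^{-\varepsilon}b$ on $B$. We return the best committee kept.\qed
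\end{proof}

\section{Conclusions}

Independence of approvals does not make it easy to find the committee most likely to maximize welfare: under the Candidate Probability model, NP-hardness begins at three voters. The model nevertheless admits an approximation scheme, and its 3VA case can be solved exactly in quasi-polynomial time. Two questions remain. Is the 3VA case in P? Does the Candidate Probability model admit a fully polynomial scheme when the number of voters is part of the input?

\begin{thebibliography}{99}
\bibitem{AGK} H.~Aziz, Y.~Guo, V.~R. Kagita, B.~Rastegari, and M.~Suzuki. Social welfare maximization in approval-based committee voting under uncertainty. arXiv:2503.00885, 2025.
\bibitem{AKRS} H.~Aziz, V.~R. Kagita, B.~Rastegari, and M.~Suzuki. Approval-based committee voting under uncertainty. arXiv:2407.19391, 2024.
\bibitem{Barrot} N.~Barrot, L.~Gourv\`es, J.~Lang, J.~Monnot, and B.~Ries. Possible winners in approval voting. In \emph{Proc.\ ADT}, 2013.
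\bibitem{Edel} H.~Edelsbrunner. \emph{Algorithms in Combinatorial Geometry}. Springer, 1987.
\bibitem{EL} D.~Eppstein and G.~S. Lueker. The minimum expectation selection problem. arXiv:cs/0110011, 2001.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. W.~H. Freeman, 1979.
\bibitem{HAKW} N.~Hazon, Y.~Aumann, S.~Kraus, and M.~Wooldridge. On the evaluation of election outcomes under uncertainty. \emph{Artificial Intelligence}, 189:1--18, 2012.
\bibitem{Imber} A.~Imber, J.~Israel, M.~Brill, and B.~Kimelfeld. Approval-based committee voting under incomplete information. In \emph{Proc.\ AAAI}, 2022.
\bibitem{KG} J.~Keilson and H.~Gerber. Some results for discrete unimodality. \emph{Journal of the American Statistical Association}, 66:386--389, 1971.
\bibitem{Lehmann} E.~L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. \emph{Annals of Mathematical Statistics}, 22(2):165--179, 1951.
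\bibitem{LT} T.~Lewis and J.~W. Thompson. Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{Journal of Applied Probability}, 18:76--90, 1981.
\bibitem{MNPR} A.~Mehta, U.~Nadav, A.~Psomas, and A.~Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. arXiv:2012.07935, 2020.
\bibitem{SI} M.~A. Soliman and I.~F. Ilyas. Ranking with uncertain scores. In \emph{Proc.\ ICDE}, 2009.
\end{thebibliography}

\appendix
\section{Omitted Proofs from Section~\ref{sec:3va}}

\subsection{Proof of Lemma~\ref{lem:cross}}\label{app:cross}

The monotonicity used below is a discrete, quantitative form of the fact that adding independent noise to a log-concave variable increases its dispersion; see~\cite{LT}.

\begin{proof}
If $\lo c\ge\lo d$ and $\hi c\ge\hi d$, the sorted approval probabilities of $c$ are coordinatewise at least those of $d$, so $c$ and $d$ are comparable. Incomparable candidates thus have strictly nested supports. Exchanging $c$ and $d$ only negates $\alpha$, so assume $\lo c<\lo d<\hi d<\hi c$. It suffices to treat the interval $[\lo d,\hi d]$, because a pivot or exceptional point outside $J$ can be moved to the nearest end of $J$.

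Write $\pi,S,F$ for $\pi_d,S_d,F_d$. The score $X_c$ is distributed as $X_d+Y$, where $Y$ is an independent integer shift of a sum of at least two fair coins. Conditioning on all but two coins shows that $Y$ avoids any two given consecutive integers with probability at least $\frac14$.

For $t\in[\lo d,\hi d]$, put $U^\pm_t=\alpha_{t\pm\hf}/\pi(t)$. By~\eqref{eq:alpha},
\begin{align*}
U^+_t&=\sum_{y\ge0}\Pr[Y>y]\frac{\pi(t-y)}{\pi(t)}-\sum_{y\ge1}\Pr[Y\le-y]\frac{\pi(t+y)}{\pi(t)},\\
U^-_t&=\sum_{y\ge1}\Pr[Y\ge y]\frac{\pi(t-y)}{\pi(t)}-\sum_{y\ge0}\Pr[Y<-y]\frac{\pi(t+y)}{\pi(t)}.
\end{align*}
By log-concavity, $\pi(t-y)/\pi(t)$ is nondecreasing in $t$ and $\pi(t+y)/\pi(t)$ is nonincreasing. For $y=1$ these ratios are $i/(j+1)$ and $j/(i+1)$, where $i=t-\lo d$ and $j=\hi d-t$. Each of them changes by at least $1/n$ per step. Their coefficients have total absolute value $\Pr[Y\notin\{0,1\}]$ in $U^+$ and $\Pr[Y\notin\{-1,0\}]$ in $U^-$. Hence
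\begin{equation}\label{eq:U}
U^\pm_{t}-U^\pm_{t-1}\ge\frac1{4n}\qquad(\lo d<t\le\hi d).
\end{equation}
We have $U^-_{\lo d}<0<U^+_{\hi d}$, and $U^-_t$ has the sign of $U^+_{t-1}$. So there is a pivot $t_0$ with $U^-_{t_0}\le0\le U^+_{t_0}$. This condition is preserved by reflection.

\smallskip\noindent\textbf{Part (i).}
Let $t>t_0$. By~\eqref{eq:U}, $\alpha_{t-\hf}\ge0$ and $\alpha_{t+\hf}\ge\alpha_{t-\hf}\,\pi(t)/\pi(t-1)$. Summing $\pi(s+1)\le\pi(s)\pi(t)/\pi(t-1)$ over $s\ge t$ gives $S(t+1)\le S(t)\pi(t)/\pi(t-1)$. By~\eqref{eq:alpha},
\[
\alpha_t\ge\big(S(t+1)+F(t)\big)\alpha_{t-\hf}=\alpha_{t-\hf}.
\]
The case $t<t_0$ follows by reflection.

\smallskip\noindent\textbf{Part (ii).}
Let $\nu=1/(32n^2)$ and $A_t=\alpha_t/\pi(t)=S(t)U^+_t+F(t)U^-_t$. We show that $|A_t|\ge\nu/4$ for all but at most one $t$.

If $|t-t_0|\ge2$, then $U_t^+$ and $U_t^-$ have the same sign and absolute value at least $1/(4n)$. Since $S(t)+F(t)\ge1$, we get $|A_t|\ge1/(4n)$.

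As $\pi(t_0)\le\hf$, we may assume by reflection that $F(t_0-1)\ge\frac14$. Then $U^+_{t_0-1}\le0$ and $U^-_{t_0-1}\le-1/(4n)$ give $A_{t_0-1}\le-1/(16n)$. If $t_0=\hi d$, only $t_0$ remains. Otherwise it suffices to bound one of $A_{t_0}$ and $A_{t_0+1}$. If $U^-_{t_0+1}\ge\nu$, then $A_{t_0+1}\ge\nu/4$. If not, then
\[
U^+_{t_0}=U^-_{t_0+1}\frac{\pi(t_0+1)}{\pi(t_0)}\le n\nu,\qquad U^-_{t_0}\le\nu-\frac1{4n},
\]
so $A_{t_0}\le n\nu+\frac14(\nu-\frac1{4n})\le-\nu/4$.

Finally, unimodality gives $\min\{P_t,Q_t\}\le\min\{F(t),S(t)\}\le2n\pi(t)$. So with at most one exception, $|P_t-Q_t|\ge\min\{P_t,Q_t\}/(256n^3)$. This implies~(ii).\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

\begin{proof}
By reflection it suffices to treat $H$. In this proof write $K=[l,r]$, and index gaps by their left endpoints, so that $\lambda_c[t]=\lambda_c(t+\hf)$ for $l\le t<r$. Let $H_{\min}$ and $H_{\max}$ be the extreme values of $H$ on $K$, and let $L=\lceil\ln N\rceil$. All implicit constants are absolute.

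Call a member $c$ \emph{active at $t$} if $\lambda_c[t]\ge\eta H_{\min}/(10m)$. Fix such $c$ and $t$, drop the index $c$, and put
\[
q=\Big\lfloor\frac{r-1-t}2\Big\rfloor,\qquad i=t-\lo c,\qquad j=\hi c-t,\qquad h(s)=\frac{\pi(s)}{S(s)}=1-e^{-\lambda[s]} .
\]
Here $i\ge0$ and $j>2q$. We show that for sufficiently large integer constants $C_1$ and $C_2$, the following holds.
\begin{quote}
$(*)$ If $q\ge C_1L$, then $z\mapsto\lambda[t+z]$ extends to an analytic function on the complex disk $|z|\le\varrho:=q/(C_2L)$. The extension is real for real $z$ and has modulus at most $2\lambda[t]$.
\end{quote}

\noindent\textbf{The distribution is wide.}
The function $h$ is nondecreasing, with $h(t)\ge\lambda[t]/(1+mn)$ and $h(r-1)\le H_{\max}$. By activity and tameness, $\ln h$ varies by $O(L)$ on $[t,r-1]$.

For a function $g$, let $\mathrm{def}(g)=2g(t+q)-g(t)-g(t+2q)$. Tameness gives $\mathrm{def}(\ln G)=O(L)$. Since $\ln G$ is a sum of concave functions, one of which is $\ln S$, we get $\mathrm{def}(\ln S)=O(L)$. As $\pi=hS$, it follows that $\mathrm{def}(\ln\pi)\le C_0L$ for a constant $C_0$. On the other hand,
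\[
\kappa(s):=2\ln\pi(s)-\ln\pi(s-1)-\ln\pi(s+1)=\ln\Big(1+\frac1{s-\lo c}\Big)+\ln\Big(1+\frac1{\hi c-s}\Big),
\]
and therefore
\[
\mathrm{def}(\ln\pi)=\sum_{|y|<q}(q-|y|)\,\kappa(t+q+y)\ge q^2\Big(\frac1{i+2q}+\frac1j\Big).
\]
Taking $C_1\ge8C_0$, we obtain $i,j\ge q^2/(2C_0L)\ge4q$. Consequently $\kappa(s)=O(L/q^2)$ on $[t-q,t+2q]$.

Since $\ln S$ is concave, the increments of $\ln h=\ln\pi-\ln S$ drop by at most $\kappa(s)$ at $s$. One of the $2q$ increments on $[t,t+2q]$ is $O(L/q)$. Hence every increment on $[t-q,t]$ is $O(L/q)$, and
\begin{equation}\label{eq:back}
h(t)/h(t-q)\le e^{O(L)} .
\end{equation}

\noindent\textbf{Analytic extension.}
Let $u(s)=\pi(s)/S(s+1)=e^{\lambda[s]}-1$ for $\lo c\le s<\hi c$. We have $u(s)\le\pi(s)/\pi(s+1)\le n$ and $u=h(1+u)$, so $h\le u\le(n+1)h$. The beta integral for binomial tails gives, for integers $-i\le z<j$,
\[
\frac1{u(t+z)}=(j-z)\,2^{i+j}\int_0^{1/2}y^{i+z}(1-y)^{j-z-1}\,dy .
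\]
Draw $y\in(0,\hf)$ with density proportional to $y^i(1-y)^{j-1}$, and let $\Theta=\ln\frac{1-y}y\ge0$. Then
\[
\frac{u(t)}{u(t+z)}=\phi(z):=\Big(1-\frac zj\Big)\E e^{-z\Theta},
\]
and $\phi$ is analytic for $\operatorname{Re}z>-i$. Setting $z=-q$ and using~\eqref{eq:back}, we get $\E e^{q\Theta}\le e^{O(L)}$. For $|z|\le\varrho$ and large $C_2$, Jensen's inequality gives
\[
|\E e^{-z\Theta}-1|\le\E e^{\varrho\Theta}-1\le\big(\E e^{q\Theta}\big)^{\varrho/q}-1\le\tfrac1{10},
\]
and also $|z|/j\le\frac1{10}$. Hence $|1/\phi(z)-1|\le\hf$ on the disk. The formula
\[
\lambda[t+z]=\ln\big(1+u(t+z)\big)=\lambda[t]+\ln\Big(1+h(t)\big(1/\phi(z)-1\big)\Big)
\]
therefore defines an analytic extension. Its last term has modulus at most $h(t)\le\lambda[t]$. This proves $(*)$.

\smallskip\noindent\textbf{The list.}
Partition $[l,r-1]$ into pieces from right to left. The piece with right end $t$ is $\{t\}$ if $q<C_1L$, and $[t-\lfloor\varrho/2\rfloor,t]\cap K$ otherwise. The partition does not depend on $W$. There are $O(L)$ pieces of the first kind. Each piece of the second kind, except possibly the last, multiplies the distance to $r-1$ by $1+\Omega(1/L)$. So there are $O(L^2)$ pieces.

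Consider a piece of the second kind with right end $t$. By monotonicity, the members that are not active at $t$ contribute at most $\eta H_{\min}/10$ to $H$ on the piece. By $(*)$, the total contribution of the active members is analytic and bounded by $2H_{\max}$ on $|z|\le\varrho$. By Cauchy's estimate, its Taylor coefficients in the variable $z/\varrho$ have absolute value at most $2H_{\max}$. On the piece $|z/\varrho|\le\hf$, so truncating at degree $O(\log(M/\eta))=O(L)$ costs at most $\eta H_{\min}/10$. On a piece of the first kind, we use a constant polynomial.

Guess a power of two $H_0$ with $H_0\le H_{\min}<2H_0$. There are polynomially many choices, since $2^{-n}\le H_{\min}\le mn$. Round all coefficients to the nearest multiple of $\eta H_0/10$, which costs at most another $\eta H_{\min}/10$. Before rounding they are bounded by $4MH_0$, so each has $O(M/\eta)=N^{O(1)}$ possible values. There are $O(L^3)$ coefficients in total, so we can list all the resulting vectors in time $N^{O(L^3)}$. One of them is within $0.3\,\eta H_x$ of $H_x$ at every gap. After multiplying all vectors by $1+\eta/2$, that one satisfies~\eqref{eq:est}.\qed
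\end{proof}

\end{document}
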